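# When Is a Refusal Final? Optimal Forwarding in Delay Tolerant Networks with Product-Form Meeting Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packet must reach a given fraction of several destinations in a delay tolerant network, and each copy to a relay has a fixed cost. When all nodes are alike, Singh, Altman, Kumar and Sundaresan showed that an optimal full information policy never returns to a relay that it has refused. We ask whether this remains true when nodes have different activities and two nodes meet at a Poisson rate equal to the product of their activities. It does if one delivery suffices, if the relays are equally active, or if no destination is less active than any relay. In these cases a rising activity threshold is optimal, and the decision about a relay ignores all less active relays. In general it does not, even with nearly identical relays and identical destinations whose activity is any fixed fraction below $3/8$ of the relays'. Nevertheless, in every product-form network, some policy with final refusals exceeds the optimal cost by at most the cost of $1+\ln(a_{\max}/a_{\min})$ copies, where $a_{\max}$ and $a_{\min}$ are the extreme relay activities. Without product form, final refusals can multiply the cost by an unbounded factor. All results concern finite networks with full state information.

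## I. Introduction

In a *delay tolerant network* (DTN), mobile nodes store a packet and pass it on when they happen to meet. Epidemic relaying [2] uses every such opportunity. It is fast but consumes much energy, so a good policy refuses to copy to some of the relays that it meets.

A refused relay stays in the network and may be met again. We say that a policy *recalls* a relay if it copies to that relay after having refused it. Singh et al. [1] studied multiple destinations in a homogeneous network. They stressed that their problem is not a stopping problem, because copying may resume after a refusal. The main step in their solution shows that resuming never helps.

With identical nodes, the only reason to refuse is that enough copies exist. With unequal nodes there is a second reason: a better relay may be met soon. This reason weakens as destinations are served, since the better relay has less work left to do. We determine conditions under which a refusal is nevertheless final, and we bound the value of recall when it is not.

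**Related work:** Neglia and Zhang [3] found the optimal closed loop policy for one destination and identical relays. Singh et al. [1] extended it to multiple identical destinations, and derived an asymptotically optimal timer from the fluid limit. Optimal control with unequal nodes has mostly been treated in fluid models. Examples are the multi-class two-hop model of Altman et al. [4] and the model of Eshghi et al. [5], in which nodes differ in residual energy. These models do not describe how a finite network should react to its random history. Delegation forwarding, due to Erramilli et al. [6], uses rising quality thresholds as a design principle, without a claim of optimality for a delay and energy cost.

Recall is a classical topic in search theory; see Kohn and Shavell [7]. Lee and Li [8] study deadlines and the value of recall, and the mechanism behind our counterexamples resembles a deadline effect. Danforth [9] relates job search behavior to wealth under decreasing absolute risk aversion. Our use of the curvature of the delay rate is in a similar spirit. In those models one offer is eventually taken, whereas here many relays are taken from a finite pool and their effects accumulate. We know of no earlier study of recall in epidemic forwarding with unequal nodes.

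**Our Contributions:** We consider meeting rates of the form $a_ia_j$ and assume full state information.

1. In every such network, a state-dependent threshold on relay activity is optimal (Theorem 3.1).
2. The threshold only rises if one delivery suffices, if the relays are equally active, or if no destination is less active than any relay. The optimal policy is then a nested version of the look ahead rule of [1] (Theorem 3.2). This contains [1, Theorem 3.1] as a special case.
3. If at least two deliveries are required and the relays are not equally active, the remaining parameters can be chosen so that every optimal policy recalls. The ratio of destination activity to relay activity that is needed to exclude this lies between $3/8$ and $1$ (Theorem 4.1).
4. In every product-form network, recall is worth at most $1+\ln(a_{\max}/a_{\min})$ copies, regardless of the number of nodes (Theorem 5.1). For general rates, forbidding recall can multiply the cost by an unbounded factor (Proposition 5.1).

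## II. The System Model

The network consists of some sources, a set $D$ of $M$ destinations, and a set $R=\{1,\dots,N\}$ of relays. A node is *infected* if it holds the packet and *susceptible* otherwise. Initially only the sources are infected.

*1) Mobility model:* Node $k$ has an *activity* $a_k>0$. The pairs $\{j,k\}$ meet according to independent Poisson processes of rates $a_ja_k$. The sources have total activity $B_0>0$. The relays are numbered so that
$$a_1\ge a_2\ge\dots\ge a_N.$$
The model of [1] is the case $a_k\equiv\sqrt\lambda$.

*2) Relaying model:* An *offer* to $k$ is a meeting of the susceptible node $k$ with an infected node. An offer to a destination always infects it. At an offer to a relay, the policy either copies or refuses, and it may use the whole past of the network. Transmissions take no time. All infected nodes forward the packet, including destinations.

### A. The Forwarding Problem

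Fix $M_\alpha=\lceil\alpha M\rceil\in\{1,\dots,M\}$ and $\gamma>0$. We minimize
$$\mathbb E\{\mathcal T_d+\gamma\mathcal E_c\},$$
where $\mathcal T_d$ is the first time at which $M_\alpha$ destinations are infected and $\mathcal E_c$ is the number of copies to relays. The objective in [1] also charges for the $M$ deliveries, which adds the constant $\gamma M$.

## III. Optimal Epidemic Forwarding

### A. The MDP Formulation

The state of the Markov decision process (MDP) is $s=(B,U)$. Here $B$ is the total activity of the infected nodes and $U\subseteq D\cup R$ is the susceptible set. The initial state is $s_0=(B_0,D\cup R)$. We allow every real $B>0$, and write
$$s+k=(B+a_k,U\setminus k),\qquad s\setminus k=(B,U\setminus k),\qquad s^x=(B+x,U).$$
We write $(B',U')\succeq(B,U)$ if $U'\subseteq U$ and $B'\ge B+\sum_{k\in U\setminus U'}a_k$. Every trajectory increases in this order.

Let $w(U)=1$ if fewer than $M_\alpha$ destinations lie outside $U$, and let $w(U)=0$ otherwise. States with $w(U)=0$ are *terminal*.

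Node $k\in U$ receives offers at rate $Ba_k$. As in Sellke's construction [10], we use the clock $\theta=\int B\,dt$. In this clock the offers can be generated by independent Poisson processes of rates $a_k$, whatever the policy, and
$$\mathcal T_d=\int_0^\infty \frac{w(U_\theta)}{B_\theta}\,d\theta. \tag{1}$$

Let $V(s)$ be the optimal cost from $s$. It vanishes at terminal states. At other states it satisfies the Bellman equation [11] $\mathcal AV(s)=0$, where
$$\mathcal AF(s)=\frac{w(U)}B+\sum_{d\in U\cap D}a_d\big(F(s+d)-F(s)\big)+\sum_{l\in U\cap R}a_l\min\{0,\gamma+F(s+l)-F(s)\}. \tag{2}$$
For a relay $l\in U$, put
$$e_l(s)=\gamma+V(s+l)-V(s).$$
An optimal policy must almost surely copy when $e_l(s)<0$ and refuse when $e_l(s)>0$. We denote by $u^*$ the optimal policy that copies exactly when $e_l(s)<0$.

**Lemma 3.1.**

(a) Let $\mathcal S$ be a set of states closed under the moves $s\mapsto s+k$. If $F\ge0$ at its terminal states and $\mathcal AF\le0$ at its other states, then $F\ge V$ on $\mathcal S$. The same holds with all three inequalities reversed.

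(b) $V(s)\le V(s\setminus l)$ for every relay $l\in U$.

(c) For fixed $U$, $V(B,U)$ is nonincreasing in $B$ and concave as a function of $1/B$.

*Proof:* For (a), use induction on $|U|$. Suppose that $F\ge V$ at every $s+k$ but $F(s)<V(s)$ at a nonterminal $s$. Then each increment $F(s+k)-F(s)$ exceeds that of $V$. Since $U$ contains a destination, $\mathcal AF(s)>\mathcal AV(s)=0$, a contradiction. The reversed case is symmetric.

Part (b) holds because $l$ can always be refused.

For (c), start from $(B,U)$ and consider the finitely many deterministic policies that depend only on the current susceptible set and the node met. One of them is optimal. Under each of them the law of $(U_\theta)$ does not depend on $B$. By (1), its cost is a constant plus a nonnegative combination of functions $1/(B+c)$ with $c\ge0$. With $z=1/B$, each such function equals $z/(1+cz)$, which is increasing and concave. Taking the minimum over policies gives (c). ∎

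### B. Optimal Policy

Copying to a more active relay adds more activity, but it leaves behind a relay that is harder to meet. The first effect always dominates.

**Theorem 3.1.** If $l,y\in U$ are relays with $a_l\ge a_y$, then $e_l(s)\le e_y(s)$. Thus, in each state, $u^*$ is a threshold rule in the activity of the relay.

*Proof:* See Appendix A. ∎

To compare thresholds at different times, we use the following condition.

**Condition (C).** Either $M_\alpha=1$, or $a_d\ge a_i$ for every destination $d$ and every relay $i$ with $a_i<a_1$.

The condition places no restriction on the most active relays. In particular, it holds for arbitrary destinations when the relays are equally active.

Let $U^{(i)}=U\setminus\{i,\dots,N\}$ and $s^{(i)}=(B,U^{(i)})$. Define
$$\Phi_i(s)=V(B,U^{(i)})-V(B+a_i,U^{(i)})-\gamma. \tag{3}$$
This is the net gain from copying to $i$ when this is the last offer to $i$ and the relays ranked after $i$ are absent.

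**Theorem 3.2.** Assume (C).

(a) The policy $u^*$ copies to relay $i$ in state $s$ if and only if $\Phi_i(s)>0$.

(b) If $u^*$ refuses relay $i$ in state $s$, then in every state $t\succeq s$ it refuses every relay of activity at most $a_i$. In particular, $u^*$ never recalls.

*Proof:* See Appendix B. ∎

Let $T(B,U)=V(B,U\cap D)$ be the expected delay when no further relay is infected.

**Corollary 3.1.** Suppose that all relays have activity $a$, while the destinations are arbitrary. Then it is optimal to copy as long as $T(s)-T(s^a)>\gamma$, and never afterwards.

*Proof:* By Theorem 3.1, $u^*$ treats all susceptible relays alike. For the one with the smallest index, (3) equals $T(s)-T(s^a)-\gamma$. Apply Theorem 3.2. ∎

Take $a_k\equiv\sqrt\lambda$, with $m$ infected destinations and $n$ other infected nodes. Then
$$T(s)-T(s^a)=\sum_{j=m}^{M_\alpha-1}\frac1{\lambda(n+j)(n+j+1)(M-j)},$$
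and we recover [1, Theorem 3.1].

**Remarks 3.1.** The proof in [1] uses the monotonicity of this explicit sum. For unequal relays, (3) contains the optimal cost of a problem with further decisions, and that cost need not be convex in $B$. We work instead with its concavity in $1/B$. We show that once $\Phi_i\le0$, the quantity $B(B+a_i)\Phi_i$ can only decrease.

## IV. Networks in Which Recall Is Necessary

**Theorem 4.1.** In each of the following networks, every optimal policy recalls a relay with positive probability.

(a) Given any $2\le M_\alpha\le M$ and any relay activities that are not all equal, there is such a network for a suitable choice of $B_0$, $\gamma$ and the destination activities.

(b) Given any $0<\delta<3/8$ and $\epsilon>0$, there is such a network in which every source has activity $1$, every destination has activity $\delta$, and every relay has activity in $[1,1+\epsilon]$.

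*Proof:* See Appendix C. ∎

Part (a) and Theorem 3.2 give an exact classification. Fix $M$, $M_\alpha$ and the relay activities. An optimal policy without recall exists for all values of the remaining parameters *if and only if* $M_\alpha=1$ or the relays are equally active. Thus recall is needed only when unequal relays and multiple required deliveries occur together.

Part (b) concerns the constant in (C). Let $\rho^*$ be the infimum of those $\rho$ for which $\min_d a_d\ge\rho a_1$ guarantees an optimal policy without recall. Then $3/8\le\rho^*\le1$.

As a small example, take $B_0=9$, two destinations of activity $1$, two relays of activities $100$ and $91$, $M_\alpha=2$ and $\gamma=0.008$. While both destinations are susceptible, it is optimal to refuse the weaker relay and wait for the stronger one. If the source serves a destination before any copy is made, it becomes optimal to take the weaker relay after all. This is verified at the end of Appendix C.

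## V. Nearly Optimal Forwarding Without Recall

The next result does not assume (C).

**Theorem 5.1.** In every network of Section II there is a policy with the following properties.

1. It copies to a relay only at the first offer to that relay.
2. It never copies to a relay less active than one that it has refused.
3. Its expected cost is at most
$$V(s_0)+\gamma\Big(1+\ln\frac{a_1}{a_N}\Big).$$

*Proof:* We construct a process that may copy to a fraction of a relay, and in which the marginal value of activity decreases along every sample path. Its cost is a lower bound on $V(s_0)$, and it can be rounded online. See Appendix D. ∎

In the scaling of [1], a network of $K$ nodes has $\gamma=\Gamma/K$. The loss is then $O(1/K)$ if $a_1/a_N$ is bounded, and $O(K^{-1}\ln K)$ if this ratio grows at most polynomially in $K$.

The product form cannot be dropped. The following example is in the spirit of the adaptivity gaps for stochastic covering [12].

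**Proposition 5.1.** For every $M\ge3$ there is a network with independent Poisson meetings, not of product form, with $M_\alpha=M$ and the following property. Its optimal cost is at most $\ln\ln M+2$, whereas every policy without recall costs at least $\ln M-1$.

*Proof:* Take one source, $M$ relays and $\gamma=(\ln M)/M$. The source meets each destination at rate $1$. Relay $i$ meets the source and the $i$th destination, each at rate $r$. No other pairs meet.

Consider the policy that refuses all relays until $j=\lceil M/\ln M\rceil$ destinations remain, and then copies only to their relays. Its cost is at most $\ln(M/j)+\gamma j+2j/r$. This is at most $\ln\ln M+2$ for large $r$.

Now consider a policy without recall. With probability tending to $1$ as $r\to\infty$, the source meets every relay before it meets any destination. On this event, suppose that $n$ copies have been made when the last relay has been met. Then $M-n$ susceptible destinations can be served only by the source. The conditional expected cost is at least $\gamma n+\ln(M-n+1)$. This is concave in $n$ and is at least $\ln M$ at both $n=0$ and $n=M$. Taking $r$ large completes the proof. ∎

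## VI. Conclusion

For product-form meeting rates, refusals can be made final at no cost under Condition (C), and the optimal policy then has the nested form (3). With unequal relays, several required deliveries and weakly active destinations, recall can be necessary. Its value is at most the cost of $1+\ln(a_1/a_N)$ copies.

We have not determined $\rho^*$ within $[3/8,1]$, or whether the logarithm in Theorem 5.1 is needed. Our results are structural. Evaluating (3) by dynamic programming may take time exponential in the number of distinct activities, and an efficient method would be of interest.

## Appendix A: Proof of Theorem 3.1

We first bound the gain from one copy. For a relay $l\in U$,
$$-e_l(s)\le\psi(s):=\frac{w(U)}{B(B+a_l)}. \tag{4}$$
Set $F(s)=\gamma+V(s+l)+\psi(s)$ when $l\in U$, and $F=V$ otherwise. Let $s$ be nonterminal with $l\in U$. Since $\psi(s+k)\le\psi(s)$, each term of $\mathcal AF(s)$ with $k\ne l$ is at most the corresponding term of $\mathcal AV(s+l)$. The latter terms sum to $-w(U)/(B+a_l)$. Hence
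$$\mathcal AF(s)\le\frac{w(U)}B-\frac{w(U)}{B+a_l}-a_l\psi(s)=0,$$
and Lemma 3.1(a) gives (4).

Next, for every $s$ with $l,y\in U$, set $F(s+l)=V(s+y)$. Set $F=V$ on the states in which neither relay is susceptible. Let $s$ be nonterminal and put $z=\max\{0,-e_l(s+y)\}$. The terms with $k\ne l,y$ are the same in $\mathcal AF(s+l)$ and in $\mathcal AV(s+y)=0$. Subtracting gives
$$\mathcal AF(s+l)=(a_l-a_y)\Big(z-\frac{w(U)}{(B+a_y)(B+a_l)}\Big).$$
By (4), $z\le w(U)/\big((B+a_y)(B+a_y+a_l)\big)$, so the right side is nonpositive. Lemma 3.1(a) yields $V(s+l)\le V(s+y)$. ∎

## Appendix B: Proof of Theorem 3.2

Assume (C). Call $s$ an *$i$-state* if $s=s^{(i)}$. When $i$ is fixed, we write $x=a_i$, and on $i$-states we put
$$H(s)=\gamma+V(s^x)-V(s)=-\Phi_i(s).$$
For $0<\kappa\le1$, let $f_\kappa(h)=\min\{h,\kappa h\}$. This function has slope $1$ on the negative half-line and slope $\kappa$ on the positive half-line.

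**Proposition B.1.** For every relay $i$, every $i$-state $s=(B,U)$ and every $s'=(b,U')\succeq s$,
$$H(s')\ge f_\kappa(H(s)),\qquad\text{where }\kappa=\frac{B(B+x)}{b(b+x)}. \tag{5}$$

The proof is by induction on $|U|$, simultaneously for all $i$. It uses two lemmas.

**Lemma B.1.** Suppose that Proposition B.1 holds whenever $|U|\le n-1$. Let $s=(B,U)$ be any state with $|U|\le n$, and let $l\in U$ be a relay.

(a) $e_l(s)<0$ if and only if $\Phi_l(s)>0$.

(b) If $e_l(s)\ge0$, then $e_l(t)\ge0$ and $V(t)=V(t\setminus l)$ for every $t\succeq s$ in which $l$ is susceptible.

*Proof:* If $t\succeq s$, then $t^{(l)}\succeq s^{(l)}$. Since $|U^{(l)}|\le n-1$, the hypothesis gives
$$\Phi_l(t)\le\max\{\Phi_l(s),0\}. \tag{6}$$

*Suppose that $\Phi_l(s)\le0$.* Put $F(t)=V(t^{(l)})$ for $t\succeq s$. For a susceptible relay $k\ge l$ we have $a_k\le a_l$, so
$$\gamma+F(t+k)-F(t)\ge-\Phi_l(t)\ge0.$$
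These relays contribute nothing to $\mathcal AF(t)$. Hence $\mathcal AF(t)=\mathcal AV(t^{(l)})=0$ at nonterminal states. By Lemma 3.1(a),
$$V(t)=V(t^{(l)})\quad\text{for all }t\succeq s. \tag{7}$$
It follows that $e_l(t)\ge0$. Also $V(t)=V(t\setminus l)$, because $V(t)\le V(t\setminus l)\le V(t^{(l)})$.

*Suppose that $\Phi_l(s)>0$.* Let $y\ge l$ be the last relay in $U$ with $\Phi_y(s)>0$, and put $c=\Phi_y(s)$. If $U$ contains relays after $y$, apply (7) to the first of them. This shows that deleting all of them changes neither $e_y(s)$ nor $\Phi_y(s)$. To determine the sign of $e_y(s)$, we may therefore assume that $y$ is the last relay in $U$.

For $t\succeq s$, put $F(t)=V(t\setminus y)-c$ if $y$ is susceptible, and $F(t)=V(t)$ otherwise. In the former case, (6) gives
$$\gamma+F(t+y)-F(t)=c-\Phi_y(t)\ge0.$$
Thus $\mathcal AF=0$ at all nonterminal $t\succeq s$.

We claim that $F(t)<V(t)$ whenever $y$ is susceptible. At terminal states this holds because $c>0$. At other states, use induction on the number of susceptible nodes. If $F(t)\ge V(t)$, then each increment $F(t+k)-F(t)$ is at most that of $V$, strictly so when $k$ is a destination. This gives $\mathcal AF(t)<0$, a contradiction.

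Since $F(s)=\gamma+V(s+y)$, the claim gives $e_y(s)<0$. Theorem 3.1 then gives $e_l(s)<0$. The two cases together prove (a) and (b). ∎

The next lemma is where the size of a destination's activity matters.

**Lemma B.2.** Let $v,v'$ be nonincreasing functions on $(0,\infty)$, each concave in the reciprocal of its argument. Let $0<x\le\ell$ and $0<B\le b$, with $\kappa$ as in (5). Put
$$X=\min\{v(B+x)-v(B+\ell),\ \gamma-v(B+\ell)+v(B+\ell+x)\},$$
$$Y=\max\{v'(b+x)-v'(b+\ell),\ \gamma-v'(b)+v'(b+x)\}.$$
If $\ell=x$, or $v'=v$, or $b\ge B+x$, then $Y\ge\kappa X$.

*Proof:* If $\ell=x$, then $X\le0\le Y$. Let $\ell>x$. For $p<q$, the chord slope
$$\sigma(p,q)=\frac{v(p)-v(q)}{1/p-1/q}$$
is nonnegative, and by concavity it is nondecreasing in both arguments. The same holds for $v'$.

If $v'=v$, then $\sigma(b+x,b+\ell)\ge\sigma(B+x,B+\ell)$. Since $(B+\ell)/(b+\ell)\ge B/b$, we get
$$Y\ge\frac{(B+x)(B+\ell)}{(b+x)(b+\ell)}\big(v(B+x)-v(B+\ell)\big)\ge\kappa X.$$

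Now let $b\ge B+x$. Put $\sigma=\sigma(B+x,B+\ell)$ and
$$\lambda_1=\frac1{B+x}-\frac1{B+\ell},\qquad\lambda_2=\frac1{B+\ell}-\frac1{B+\ell+x}.$$
Then $X\le\min\{\sigma\lambda_1,\gamma-\sigma\lambda_2\}$. Averaging these two entries with weights $\lambda_2$ and $\lambda_1$ eliminates $\sigma$:
$$X\le\frac{\gamma\lambda_1}{\lambda_1+\lambda_2}=\frac{\gamma(\ell-x)}{\ell}\cdot\frac{B+\ell+x}{B+\ell}\le\frac{\gamma(\ell-x)}{\ell}\cdot\frac{B+x}B.$$
Similarly, let $\sigma'$ be the chord slope of $v'$ on $[b+x,b+\ell]$, and put
$$\mu_0=\frac1b-\frac1{b+x},\qquad\mu_1=\frac1{b+x}-\frac1{b+\ell}.$$
Then
$$Y\ge\max\{\sigma'\mu_1,\gamma-\sigma'\mu_0\}\ge\frac{\gamma\mu_1}{\mu_0+\mu_1}=\frac{\gamma(\ell-x)}\ell\cdot\frac b{b+x}.$$
It remains to note that
$$\kappa\,\frac{B+x}B=\frac{(B+x)^2}{b(b+x)}\le\frac b{b+x}.\qquad∎$$

*Proof of Proposition B.1:* If $s'$ is terminal, then $H(s')=\gamma\ge H(s)$ and (5) holds. This also covers $|U|=0$.

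Let $|U|=n$ and assume the proposition for smaller sets, so that Lemma B.1 is available. The factors $\kappa$ multiply along a chain of states, and $f_\kappa\circ f_{\kappa'}=f_{\kappa\kappa'}$. It therefore suffices to treat the *elementary moves*: $s'=(b,U)$ with $b\ge B$, and $s'=s+j$ with $j\in U$. We may assume that $s'$, and hence $s$, is nonterminal.

**Step 1: a balance equation.** Define
$$\eta_k(s)=\begin{cases}H(s+k)-H(s),&k\in U\cap D,\\ \min\{0,e_k(s^x)\}-\min\{0,e_k(s)\},&k\in U\cap R,\end{cases}$$
and $h_k(s)=H(s)+\eta_k(s)$. Subtracting the Bellman equations at $s$ and $s^x$ gives
$$\sum_{k\in U}a_k\eta_k(s)=\frac{w(U)\,x}{B(B+x)}.$$
The same identity holds at $s'$. As $w(U')\le w(U)$,
$$\sum_{k\in U'}a_k\eta_k(s')\le\kappa\sum_{k\in U}a_k\eta_k(s). \tag{8}$$

Call $k\in U$ *live* if it is a destination or if $e_k(s)<0$. If $k$ is not live, Lemma B.1(b) gives $\eta_k(s)=0$, and also $\eta_k(s')=0$ when $k\in U'$. For a live relay, the definitions give
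$$\begin{aligned}h_k(s)&=V(s^x)-V(s+k)+\min\{0,e_k(s^x)\}\\&=\min\{V(s^x)-V(s+k),\,H(s+k)\}.\end{aligned} \tag{9}$$
Thus $h_k(s)\le H(s+k)$ for every live $k$.

In the other direction, every $k\in U$ satisfies
$$h_k(s)\ge\min\{H(s),H(s+k),0\}. \tag{10}$$
This is immediate unless $k$ is a live relay with $e_k(s^x)\ge0$. In that case, Lemma B.1(b) and $a_k\ge x$ give
$$h_k(s)=V(B+x,U\setminus k)-V(B+a_k,U\setminus k)\ge0.$$
The same argument proves (10) with $s'$ in place of $s$.

**Step 2: comparison after one offer.** We show that every live $k\in U'$ satisfies
$$h_k(s')\ge f_\kappa(h_k(s)). \tag{11}$$

First suppose that $k$ is a destination or that $e_k(s'^x)<0$. Then $h_k(s')\ge H(s'+k)$. For a relay, this follows from
$$\eta_k(s')\ge e_k(s'^x)-e_k(s')=H(s'+k)-H(s').$$
The induction hypothesis applies to $s'+k\succeq s+k$, and its factor is at least $\kappa$. Hence
$$H(s'+k)\ge f_\kappa(H(s+k))\ge f_\kappa(h_k(s)).$$

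Otherwise $k$ is a relay with $e_k(s'^x)\ge0$, and
$$h_k(s')=\max\{H(s'),\,V(s'^x)-V(s'+k)\}.$$
Put $\ell=a_k$, $v=V(\cdot,U\setminus k)$ and $v'=V(\cdot,U'\setminus k)$. Lemma B.1(b) gives $V(s'^x)=v'(b+x)$. Lemma 3.1(b) gives $V(s')\le v'(b)$ and $V(s^x)\le v(B+x)$. With (9), these show that $h_k(s')\ge Y$ and $h_k(s)\le X$, in the notation of Lemma B.2.

One of the three hypotheses of that lemma holds. If $U'=U$, then $v'=v$. Otherwise $s'=s+j$, and we may assume $\ell>x$, so that $a_i<a_1$. If $j$ is a relay, then $a_j\ge x$ because $s$ is an $i$-state. If $j$ is a destination, then $M_\alpha>1$ because $s'$ is nonterminal, and (C) gives $a_j\ge x$. In both cases $b\ge B+x$. Therefore $h_k(s')\ge\kappa h_k(s)$, which proves (11).

**Step 3: a criterion for contradiction.** Write $h=H(s)$ and $h'=H(s')$. It is impossible that both
$$h'<h\qquad\text{and}\qquad\eta_k(s')>\kappa\eta_k(s)\ \text{ for all live }k\in U'. \tag{12}$$
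Indeed, $U'$ contains a destination, which is live. Nodes that are not live contribute zero to both sides of (8). If $s'=s+j$ with $j$ live, then $\eta_j(s)\le h'-h<0$. Summing over $k$, we see that (12) contradicts (8).

**Step 4: a weak form of (5).** We show that
$$H(s+j)\ge\min\{h,0\}\quad\text{for every }j\in U. \tag{13}$$
Let $s'=s+j$ be nonterminal, and suppose that $h'<\min\{h,0\}$. Then $h'<f_\kappa(h)$. The induction hypothesis at $s'$ gives $H(s'+k)\ge h'$. Hence (10) at $s'$ gives $\eta_k(s')\ge0$ for all $k\in U'$.

Let $k\in U'$ be live. If $\eta_k(s)<0$, then $\eta_k(s')>\kappa\eta_k(s)$ at once. If $\eta_k(s)\ge0$, then (11) gives
$$\eta_k(s')=h_k(s')-h'>f_\kappa(h_k(s))-f_\kappa(h)\ge\kappa\eta_k(s). \tag{14}$$
So (12) holds, which is impossible. This proves (13).

**Step 5: the full inequality.** By (10) and (13), $h_k(s)\ge\min\{h,0\}$ for every $k\in U$. Take any elementary move, and suppose that $h'<f_\kappa(h)$.

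The strict inequality in (14) again holds for every live $k\in U'$. So does the last inequality in (14). If $h<0$, then $h_k(s)\ge h$, and $f_\kappa$ has slope at least $\kappa$. If $h\ge0$, then $h_k(s)\ge0$, and the inequality is an equality. Since $f_\kappa(h)\le h$, we obtain (12) once more. This contradiction proves (5). ∎

Lemma B.1 now holds for all states. Its part (a) is Theorem 3.2(a). If $e_i(s)\ge0$, then Theorem 3.1 gives $e_l(s)\ge0$ for every susceptible relay $l$ with $a_l\le a_i$. Lemma B.1(b) then gives Theorem 3.2(b). ∎

## Appendix C: Proof of Theorem 4.1

We use networks in which $u^*$ makes at most one copy. Suppose that
$$T(B_0+a_N,D)-T(B_0+a_N+a_1,D)\le\gamma. \tag{15}$$
By (1),
$$T(t)-T(t^x)=\mathbb E\int_0^\infty\frac{w(U_\theta)\,x}{B_\theta(B_\theta+x)}\,d\theta,$$
where the process starts from $t$ and only destinations become infected. Using the same offer times for different starting states shows that this difference is nonincreasing in $t$. It is also nondecreasing in $x$. By (15), $T$ therefore solves the Bellman equation on $\{t\succeq s_0+l\}$ for each relay $l$. Hence $V=T$ on these sets.

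Let $s=(B,U)$ be a nonterminal state reached from $s_0$ without copying to a relay. Write
$$e(s)=e_N(s),\qquad G_l(s)=T(s+N)-T(s+l)\ge0,$$
so that $e_l(s)=e(s)-G_l(s)$. Subtracting the Bellman equations at $s$ and $s+N$ gives
$$\sum_{l\in R}a_l\big(G_l(s)-e(s)\big)^++\sum_{d\in U\cap D}a_d\big(e(s+d)-e(s)\big)=\frac{a_N}{B(B+a_N)}. \tag{16}$$
At terminal states $e=\gamma$. The left side of (16) is strictly decreasing in $e(s)$. Thus $e(s)$ has the sign of
$$\Psi(s)=\sum_{l\in R}a_lG_l(s)+\sum_{d\in U\cap D}a_d\,e(s+d)-\frac{a_N}{B(B+a_N)}. \tag{17}$$

It suffices to arrange (15) together with $\Psi(s_0)>0>\Psi(s_0+d_0)$ for some destination $d_0$. With positive probability the first three offers are then to $N$, $d_0$ and $N$. Every optimal policy refuses at the first and copies at the third.

*Proof of (a):* Let $S=\sum_l(a_l/a_N-1)>0$. Set $B_0=\beta\delta$. Give $d_0$ activity $\varepsilon\delta$, and give the other destinations activity $\delta$.

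Let $\tau_0/\delta$ and $\tau_1/\delta$ be the expected times, in the clock $\theta$, to reach a terminal state from $s_0$ and from $s_0+d_0$. Neither $\tau_0$ nor $\tau_1$ depends on $\beta$ or $\delta$, and
$$\tau_1=\sum_{j=1}^{M_\alpha-1}\frac1{M-j}.$$
As $\varepsilon\downarrow0$, monotone convergence gives $\tau_0\uparrow\tau_1+1/(M-M_\alpha)$, which is read as $\infty$ if $M=M_\alpha$. We can therefore fix $\beta$, and then $\varepsilon$, so that
$$(\beta+\varepsilon)\tau_1<1/S<\beta\tau_0.$$
Put $\gamma=\tau_0/(\delta a_N)$. Then $T(B_0+a_N,D)\le\gamma$, so (15) holds.

Let $\delta\to0$. After a copy to $l$ alone, the infected activity stays equal to $a_l+O(\delta)$. Hence $\delta\sum_la_lG_l$ tends to $S\tau_0$ at $s_0$ and to $S\tau_1$ at $s_0+d_0$. The bound (4) and the inequality $e(s)\le\gamma+T(s+N)$ give $|e|=O(1/\delta)$, so the middle sum in (17) is $O(1)$. Consequently
$$\delta\Psi(s_0)\to S\tau_0-\frac1\beta>0,\qquad\delta\Psi(s_0+d_0)\to S\tau_1-\frac1{\beta+\varepsilon}<0.\qquad∎$$

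*Proof of (b):* Take $B$ sources of activity $1$ and $M$ destinations of activity $\delta$, with $M_\alpha=k$. Put $g(u)=1/(u(u+1))$ and $r_j=(M-j)\delta$, and define
$$P_m(u)=\sum_{j=m}^{k-1}\frac{g(u+j\delta)}{r_j},\qquad Q_m=\sum_{j=m}^{k-1}\frac1{r_j(B+1+j\delta)^2}.$$
We first choose $B$, $k\ge3$ and $M$ so that
$$P_0(B+1)<P_2(B),\qquad\frac{g(B)}{Q_0}<\frac{g(B+\delta)}{Q_1}. \tag{18}$$

These inequalities are unchanged if all $r_j$ are multiplied by a constant. Since $r_j/r_0\to1$ as $M\to\infty$, it suffices to satisfy them with $r_j\equiv1$. As $\delta<3/8$, there is $L\in(0,1)$ with $2\delta<1-(1+L)^{-2}$. Take $k=\lfloor LB/\delta\rfloor$ and let $B\to\infty$. We have
$$P_2(B)-P_0(B+1)=\sum_{j=0}^{k-1}\big(g(B+j\delta)-g(B+1+j\delta)\big)-g(B)-g(B+\delta),$$
and $g(u)-g(u+1)\sim2/u^3$. Riemann sums give
$$B^2\big(P_2(B)-P_0(B+1)\big)\to\frac{1-(1+L)^{-2}}\delta-2>0.$$
Likewise $BQ_0\to L/(\delta(1+L))$, and $Q_0-Q_1=(B+1)^{-2}$. Hence
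$$B\Big(1-\frac{Q_1}{Q_0}\Big)\to\frac{\delta(1+L)}L>2\delta=\lim_{B\to\infty}B\Big(1-\frac{g(B+\delta)}{g(B)}\Big).$$
Thus (18) holds for a large $B$ and then a large $M$, which we now fix.

Choose $\gamma$ strictly between the two sides of the first inequality in (18), and $c$ strictly between those of the second. Let $a_N=1$ and $a_1=\dots=a_{N-1}=1+c/N$, and let $N\to\infty$. The left side of (15) tends to $P_0(B+1)<\gamma$, so (15) holds for large $N$.

Let $s_m$ be a state with $m$ infected destinations and no infected relay. Then $\max_lG_l(s_m)\to0$ and $\sum_la_lG_l(s_m)\to cQ_m$. The numbers $|e(s_m)|$ are bounded by $\gamma+T(s_0)$. Let $(\bar e_m)$ be any subsequential limit of $(e(s_m))$.

By (16), the first sum in that equation is bounded. It is also at least $N(-e(s_m))^+$, so $\bar e_m\ge0$. If $\bar e_m>0$ and $m<k$, that sum eventually vanishes, and
$$\bar e_{m+1}=\bar e_m+\frac{g(B+m\delta)}{r_m}>0.$$
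Iterating up to $\bar e_k=\gamma$ gives $\bar e_m=\gamma-P_m(B)$. For $m\le2$ this is negative, a contradiction. Hence $e(s_1)$ and $e(s_2)$ tend to $0$, and
$$\Psi(s_0)\to cQ_0-g(B)>0,\qquad\Psi(s_1)\to cQ_1-g(B+\delta)<0.$$
Any sufficiently large $N\ge c/\epsilon$ gives the required network. ∎

In the example of Section IV, the left side of (15) is
$$\tfrac1{200}+\tfrac1{101}-\tfrac1{400}-\tfrac1{201}<0.008.$$
Next,
$$\Psi(s_1)=100\big(\tfrac1{101}-\tfrac1{110}\big)+0.008-\tfrac{91}{1010}\approx-0.0011,$$
and (16) gives $e(s_1)=\Psi(s_1)/192$. Then (17) gives $\Psi(s_0)\approx0.021>0$.

## Appendix D: Proof of Theorem 5.1

### A. A Price of Activity

For a continuous nonincreasing function $q\ge0$ on $(0,\infty)$, define
$$\Lambda_kq(B)=\begin{cases}q(B+a_k),&k\in D,\\ \max\{q(B+a_k),\min\{\gamma/a_k,q(B)\}\},&k\in R.\end{cases}$$
These operators preserve this class of functions and are monotone.

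They also commute. For a level $z$, let $c_k(z)=a_k$ if $k\in D$ or $z\ge\gamma/a_k$, and let $c_k(z)=0$ otherwise. Then $\Lambda_kq(B)>z$ if and only if $q(B+c_k(z))>z$, and these translations commute.

By continuity, for each $q$, $B$ and $k$ we can fix a *fraction* $u\in[0,1]$ such that
$$\Lambda_kq(B)=q(B+ua_k). \tag{19}$$
For a destination we take $u=1$. For a relay we take $u=1$ if $\Lambda_kq(B)>\gamma/a_k$, and $u=0$ if $\Lambda_kq(B)<\gamma/a_k$.

Define $p=0$ at terminal states. At other states, define $p$ recursively by
$$p(B,U)\sum_{k\in U}a_k=\frac{w(U)}{B^2}+\sum_{k\in U}a_kp_k(B,U),\qquad p_k(\cdot,U):=\Lambda_k\,p(\cdot,U\setminus k). \tag{20}$$
By induction, $p(\cdot,U)$ is continuous, nonnegative and nonincreasing.

**Lemma D.1.** For every state and every $j\in U$, we have $p_j(B,U)\le p(B,U)$.

*Proof:* Use induction on $|U|$. If $w(U\setminus j)=0$, then $p_j=0$ and there is nothing to prove. Otherwise put $q=p(\cdot,U\setminus j)$, and $q_k=p_k(\cdot,U\setminus j)$ for $k\ne j$. The induction hypothesis gives $q_k\le q$. Applied to $U\setminus k$ and combined with commutation, it also gives
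$$p_k(\cdot,U)\ge\Lambda_k\Lambda_j\,p(\cdot,U\setminus\{j,k\})=\Lambda_jq_k.$$

Let $u$ be the fraction in (19) for $q$, $B$ and $j$. Put $b=B+ua_j$, so that $p_j(B,U)=q(b)$. We claim that $\Lambda_jq_k(B)\ge q_k(b)$. This is clear if $u=1$. If $u<1$, then $q_k(b)\le q(b)\le\gamma/a_j$ and $q_k(b)\le q_k(B)$, which again gives the claim.

Using (20) first at $(B,U)$ and then at $(b,U\setminus j)$, we obtain
$$p(B,U)\sum_{k\in U}a_k\ \ge\ a_jq(b)+\frac{w(U\setminus j)}{b^2}+\sum_{k\in U\setminus j}a_kq_k(b)\ =\ q(b)\sum_{k\in U}a_k.\qquad∎$$

### B. A Lower Bound on the Optimal Cost

Work in the clock $\theta$. Let $\xi_k$ be the first point of the offer process of node $k$. Define a fractional process $(\hat B_\theta,\hat U_\theta)$, starting from $s_0$, as follows. At time $\xi_k$, remove $k$ from $\hat U$ and add $u_ka_k$ to $\hat B$. Here $u_k$ is the fraction in (19) for the current $\hat B$ and $q=p(\cdot,\hat U\setminus k)$.

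The process $w_\theta=w(\hat U_\theta)$ equals $w(U_\theta)$ under every policy. Put
$$\hat J=\mathbb E\Big\{\int_0^\infty\frac{w_\theta}{\hat B_\theta}\,d\theta+\gamma\sum_{l\in R}u_l\Big\},\qquad\Pi_\theta=p(\hat B_\theta,\hat U_\theta).$$

At time $\xi_k$ the price $\Pi$ jumps from $p$ to $p_k$. By Lemma D.1, it is nonincreasing along every sample path. By (20), $\Pi_\theta+\int_0^\theta w/\hat B^2$ is a martingale. The fractional process has finitely many reachable states and becomes terminal in finite expected time. Hence, for every stopping time $\sigma$, on $\{\sigma<\infty\}$,
$$\Pi_\sigma=\mathbb E\Big\{\int_\sigma^\infty\frac{w_\theta}{\hat B_\theta^2}\,d\theta\ \Big|\ \mathcal F_\sigma\Big\}. \tag{21}$$

Let $\sigma_l\in[\xi_l,\infty]$ be the time at which $u^*$ copies to $l$, and let $B_\theta$ be the infected activity under $u^*$. Then
$$B_\theta-\hat B_\theta=\sum_{l\in R}a_l\big(1_{\{\sigma_l\le\theta\}}-u_l1_{\{\xi_l\le\theta\}}\big).$$
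Convexity gives $1/B\ge1/\hat B-(B-\hat B)/\hat B^2$. Together with (1) and (21), this yields
$$V(s_0)-\hat J\ge\sum_{l\in R}\mathbb E\Big\{(\gamma-a_l\Pi_{\sigma_l})1_{\{\sigma_l<\infty\}}-u_l(\gamma-a_l\Pi_{\xi_l})\Big\}.$$
By the choice of fractions, $u_l(\gamma-a_l\Pi_{\xi_l})=\min\{0,\gamma-a_l\Pi_{\xi_l}\}$. Since $\Pi_{\sigma_l}\le\Pi_{\xi_l}$, every summand is nonnegative. Therefore
$$\hat J\le V(s_0). \tag{22}$$

### C. Rounding

The fractional process depends only on the order of the first offers, so a policy can track it. Let $r$ be the policy's infected activity minus $\hat B$. Initially $r=0$. At the first offer to relay $l$, the policy acts as follows.

- If $u_l=1$, it copies.
- If $u_l=0$, it refuses.
- If $0<u_l<1$, it copies exactly when $r<u_la_l$ just before the offer.

It refuses all later offers to $l$, so property 1 holds.

If $l$ is refused, then $u_l<1$ and $a_l\Pi_{\xi_l}\le\gamma$. A relay $l'$ that receives a copy afterwards has $u_{l'}>0$, so $a_{l'}\Pi_{\xi_{l'}}\ge\gamma$. As $\Pi$ is nonincreasing, $a_{l'}\ge a_l$. This is property 2.

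The rule keeps $r\ge0$, so the policy's delay is at most that of the fractional process. It remains to count copies. Let $c_1,\dots,c_n$ be the activities of the relays with $0<u_l<1$, in the order of their first offers. The price just after the $i$th of these offers is $\gamma/c_i$, so $c_1\le\dots\le c_n$.

The value of $r$ changes only at these offers. Let $r_i$ be its value after the $i$th, with $r_0=0$. A copy gives $r_i<c_i$, and a refusal gives $r_i\le r_{i-1}$. Thus $0\le r_i<c_i$ for all $i$.

If $n=0$, then $\mathcal E_c=\sum_lu_l$. Otherwise, summation by parts gives
$$\begin{aligned}\mathcal E_c-\sum_{l\in R}u_l&=\sum_{i=1}^n\frac{r_i-r_{i-1}}{c_i}=\frac{r_n}{c_n}+\sum_{i=1}^{n-1}r_i\Big(\frac1{c_i}-\frac1{c_{i+1}}\Big)\\&\le1+\sum_{i=1}^{n-1}\Big(1-\frac{c_i}{c_{i+1}}\Big)\le1+\ln\frac{c_n}{c_1}\le1+\ln\frac{a_1}{a_N}.\end{aligned}$$
The policy's expected cost is therefore at most $\hat J+\gamma(1+\ln(a_1/a_N))$. Property 3 follows from (22). ∎
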